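# On the convergence of the projected subgradient method with stepsizes of order 1/√k for tame convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex problem in $\mathbb R^n$ with solutions, the iterates of the projected subgradient method are known to converge if the stepsizes are square summable but not summable. This leaves out $\alpha_k=1/\sqrt k$, the standard choice in complexity theory. With each subgradient $g$ divided by $\max\{1,\|g\|\}$, we prove convergence of the whole sequence for all nonsummable stepsizes $\alpha_k=O(1/\sqrt k)$ in two cases. In the first, the data are definable in an arbitrary o-minimal structure and the solution set is nonempty and bounded. In the second, they are semialgebraic (or definable in a polynomially bounded structure) and solutions merely exist. The order is sharp: convergence can fail in the first case after multiplying $1/\sqrt k$ by any positive power of $\log k$, and in the second for $k^{-\gamma}$ with any $0<\gamma<1/2$. If $g$ is divided by $\|g\|$ instead, square summability is necessary for convergence on all solvable semialgebraic convex problems.

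## 1 Introduction

### 1.1 The problem

Let $U\subset\mathbb R^n$ be open and convex, $f:U\to\mathbb R$ convex, and $C\subset U$ closed and convex. We consider the problem

$$\min f(x)\quad\text{s.t. } x\in C,\tag{1}$$

whose solution set $S$ is always assumed to be nonempty. We ask for which stepsizes the projected subgradient method converges to a point of $S$.

### 1.2 The projected subgradient method

**Initialization:** Choose $x^0\in C$.

**Iterative step:** Choose any $g^k\in\partial f(x^k)$ and set

$$x^{k+1}=P_C(x^k-\beta_kg^k).\tag{2}$$

Here $P_C$ is the orthogonal projection onto $C$. Given positive numbers $\alpha_k$, the *normalized rule* is

$$\beta_k=\alpha_k/\|g^k\|,\tag{3}$$

and the *truncated rule* of Alber, Iusem and Solodov [1] is

$$\beta_k=\alpha_k/\max\{1,\|g^k\|\}.\tag{4}$$

Under (3) the method stops if $g^k=0$. Then $x^k\in S$, and we count this as convergence. The classical conditions on the stepsizes are

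$$\alpha_k\to0,\qquad \sum_k\alpha_k=\infty,\tag{5}$$

$$\sum_k\alpha_k^2<\infty.\tag{6}$$

Condition (5) makes the best functional value tend to the optimal one [16]. Adding (6) gives convergence of the whole sequence; see [1], [2] and [18]. Iusem [10] proved convergence of the whole sequence for smooth $f$ with Armijo searches in place of exogenous stepsizes. In both settings the argument is quasi-Fejér convergence: the squared distance to each solution increases by at most a summable amount.

Condition (6) excludes $\alpha_k=1/\sqrt{k+1}$, which gives the optimal worst-case error $O(1/\sqrt k)$ for the best iterate on bounded Lipschitz problems [15]. The standard error bound cannot give this order under (6), because it requires $\sum_{i\le k}\alpha_i$ to be at least of order $\sqrt k$, whereas (6) makes this sum $o(\sqrt k)$. Thus the usual stepsizes for complexity and for convergence of the iterates are different.

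### 1.3 Tame problems

We close this gap for problems that are *definable in an o-minimal structure*, also called tame (see Section 2). They include semialgebraic problems and problems described with polynomials, exponentials and logarithms. Assuming (5), we prove that the whole sequence converges to a solution in each of the following cases.

i) The problem is definable, $S$ is bounded, rule (4) is used, and $\alpha_k=O(k^{-1/2})$ (Theorem 1).

ii) The problem is definable in a polynomially bounded structure, rule (4) is used, and $\alpha_k=O(k^{-\gamma})$, where $\gamma<1/2$ depends on the problem (Theorem 2). No boundedness or Lipschitz assumption is made. This covers $1/\sqrt{k+1}$ for all solvable semialgebraic convex problems.

iii) The problem is polyhedral, and either rule is used (Theorem 3).

Theorem 4 shows that the order $k^{-1/2}$ is sharp, and that (4) cannot be replaced by (3), even when $C$ is a polytope. Corollary 1 gives necessary and sufficient conditions on the stepsizes.

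Several earlier results are related to ours. Bolte and Pauwels [5] showed that convexity and smoothness alone do not ensure convergence of the iterates of several classical methods. For tame, possibly nonconvex objectives, stationarity of the cluster points of bounded subgradient sequences is proved in [7], and the oscillations of such sequences are studied in [6]. Ríos-Zertuche [17] gave nonconvex examples in which they fail to converge. The closest positive result known to us is that of Lai and Song [13]. They prove convergence of bounded sequences, without convexity, in polynomially bounded structures, for stepsizes of order $1/k$. Those stepsizes satisfy (6).

## 2 Preliminaries

We assume (5) throughout Sections 2–4. After translations, $0$ belongs to the relative interior of $S$ and $f(0)=0$. We write $f_k=f(x^k)$ and denote the normal cone to $C$ by $N_C$. Define $\nu^k$ by

$$x^{k+1}=x^k-\beta_k(g^k+\nu^k).$$

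The properties of projections give

$$\nu^k\in N_C(x^{k+1}),\qquad\|\nu^k\|\le\|g^k\|,\qquad \|x^{k+1}-x^k\|\le\beta_k\|g^k\|\le\alpha_k .$$

For $s\in S$ put

$$\varphi_k(s)=\langle g^k,x^k-s\rangle-f_k+\langle\nu^k,x^{k+1}-s\rangle\ \ge 0,\qquad\varphi_k=\varphi_k(0).\tag{7}$$

The first two propositions are standard.

**Proposition 1.** *If $Q$ is a quadratic function with Hessian $B$, then*

$$\begin{aligned}&\beta_k\big[\langle g^k,\nabla Q(x^k)\rangle+\langle\nu^k,\nabla Q(x^{k+1})\rangle\big]\\&\qquad=Q(x^k)-Q(x^{k+1})+\tfrac12\beta_k^2\big[\langle Bg^k,g^k\rangle-\langle B\nu^k,\nu^k\rangle\big].\end{aligned}\tag{8}$$

*In particular, for $y\in C$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\beta_k(f_k-f(y))+\beta_k^2\|g^k\|^2.\tag{9}$$

**Proof.** Let $v=g^k+\nu^k$ and $\bar x=(x^k+x^{k+1})/2$. Then $Q(x^k)-Q(x^{k+1})=\beta_k\langle v,\nabla Q(\bar x)\rangle$, and

$$\nabla Q(\bar x)=\nabla Q(x^k)-\tfrac12\beta_kBv=\nabla Q(x^{k+1})+\tfrac12\beta_kBv.$$

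Pair the first expression with $g^k$ and the second with $\nu^k$, and use the symmetry of $B$. For (9), take $Q(x)=\frac12\|x-y\|^2$. ∎

**Proposition 2.**

*i) If $\{x^k\}$ is bounded, then $\{g^k\}$ is bounded and $\liminf f_k=0$.*

*ii) If $S$ is bounded, then $\{x^k\}$ is bounded.*

**Proof.** i) Subgradients are bounded on compact subsets of $U$, so $\|g^k\|\le G$ for some $G\ge1$. Hence $\beta_k\ge\alpha_k/G$ and $\sum\beta_k=\infty$. By (9), $\|x^{k+1}\|^2\le\|x^k\|^2-\beta_k(2f_k-G\alpha_k)$, which excludes $\liminf f_k>0$.

ii) Take a closed ball in $U$ with center $0$ and radius $r>0$, and let $M$ be the maximum of $f$ on it. If $f_k\ge M$, the subgradient inequality gives $\langle g^k,x^k\rangle\ge r\|g^k\|$. Then $\|x^{k+1}\|\le\|x^k-\beta_kg^k\|\le\|x^k\|$ as soon as $\alpha_k\le2r$. Otherwise $x^{k+1}$ is within $\alpha_k$ of the set $\{x\in C:f(x)\le M\}$, which is bounded because $S$ is. ∎

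The next estimate says that in fixed dimension the method is nearly a descent method. Comparing with earlier iterates is a familiar device [19]. Last-iterate bounds in fixed dimension were asked for in [11]; see [4] for recent work. We claim no novelty for the estimate.

**Proposition 3.** *If $G>0$ and $\|g^i\|\le G$ for all $i$, then for $k<N$*

$$f_N\le f_k+2(n+1)G^2\max_{k\le i<N}\beta_i .$$

**Proof.** Let $\delta=G^2\max_{k\le i<N}\beta_i$, so that $f_{i+1}\le f_i+\delta$ for $k\le i<N$. Suppose that the inequality fails. For $a=0,\dots,n+1$, let $k_a$ be the last index in $[k,N]$ at which $f_{k_a}\le f_k+2a\delta$, and put $y^a=x^{k_a}$. Then $k_a<N$ and $f(y^a)>f_k+(2a-1)\delta$.

Take $a<b$ and let $\tau=\sum_{k_b\le i<N}\beta_i>0$. For $k_b\le i<N$ we have $f_i\ge f(y^b)>f(y^a)+\delta$. Summing (9) over these indices gives

$$\|x^N-y^b\|^2\le\delta\tau,\qquad\|x^N-y^a\|^2<\|y^b-y^a\|^2-\delta\tau .$$

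Adding, we get $\langle x^N-y^a,x^N-y^b\rangle<0$. But $\mathbb R^n$ does not contain $n+2$ vectors with pairwise negative inner products. ∎

We use three facts about o-minimal structures on the real field [8], [9].

- Semialgebraic sets are definable, and so is every set or function described by a first-order formula in definable data.
- Every definable family of nonempty sets has a definable selection.
- Every definable function $(0,1]\to\mathbb R$ is monotone near $0$.

A structure is *polynomially bounded* if each definable function $(a,\infty)\to\mathbb R$ is $O(t^q)$ at infinity for some $q$. The semialgebraic sets and the globally subanalytic sets form such structures. The structure $\mathbb R_{\exp}$ generated by the exponential is o-minimal but not polynomially bounded. Problem (1) is called definable if $f$ and $C$ are definable in the same structure.

The following proposition is a discrete relative of the curve selection argument of Kurdyka [12]. We write $t_j=2^{-j}$ and denote the Hausdorff distance by $d_H$.

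**Proposition 4.**

*i) If $u:(0,1]\to\mathbb R^m$ is bounded and definable, then $\sum_j\|u(t_j)-u(t_{j+1})\|<\infty$.*

*ii) If $E(t)$, $0<t\le1$, is a definable family of nonempty compact subsets of a fixed closed ball, then $\sum_jd_H(E(t_j),E(t_{j+1}))<\infty$.*

**Proof.** i) Each coordinate of $u$ is bounded and monotone near $0$.

ii) Let $h(y,t)=\operatorname{dist}(y,E(t))$. Select definably a point $y(t)$ of the ball at which $|h(\cdot,t)-h(\cdot,t/2)|$ attains its maximum, which is $d_H(E(t),E(t/2))$. Put $u(t)=h(y(t),t)$. Since $h$ is 1-Lipschitz in $y$,

$$d_H(E(t),E(t/2))\le|u(t)-u(t/2)|+\|y(t)-y(t/2)\|.$$

Now apply (i) to $u$ and $y$. ∎

## 3 Convergence in the bounded case

We will show that $\sum\beta_k\varphi_k<\infty$. The choice $Q=\frac12\|\cdot\|^2$ in (8) bounds this series only in terms of $\sum\beta_k^2\|g^k\|^2$, which may diverge. We therefore use a different quadratic at each level of $f$. It is obtained from an affine map with symmetric linear part that carries one level set approximately onto the next.

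**Proposition 5.** *Assume that (1) is definable and that $C$ is compact with nonempty interior. For each $t\in(0,1]$ there exist a point $c_t\in C$, a norm $\|\cdot\|_t$, a quadratic function $Q_t$ with Hessian $B_t$, and a number $\eta_t\ge0$, with the following properties.*

*i) $\sum_j\eta_{t_j}<\infty$ and $\sum_j\max_C|Q_{t_{j+1}}-Q_{t_j}|<\infty$.*

*ii) If $x\in C$, $g\in\partial f(x)$ and $\nu\in N_C(x)$, then*

$$\|g\|_t\le t+\langle g,x-c_t\rangle,\qquad\|\nu\|_t\le\langle\nu,x-c_t\rangle .$$

*iii) If in addition $f(x)\le t$, then*

$$\langle g,x\rangle-f(x)\le\langle g,\nabla Q_t(x)\rangle+\eta_t(t+\|g\|_t),\qquad\langle\nu,x\rangle\le\langle\nu,\nabla Q_t(x)\rangle+\eta_t\|\nu\|_t .$$

*iv) $|\langle B_tu,u\rangle|\le\eta_t\|u\|\,(\|u\|+\|u\|_t/t)$ for all $u\in\mathbb R^n$.*

**Proof.** *Normalization of the level sets.* For $t>0$, the set $K(t)=\{x\in C:f(x)\le t\}$ is compact and convex. It has interior points because it contains a small multiple of $C$. Let $\mathbb B$ be the closed unit ball. By John's ellipsoid theorem and definable selection, there are definable $c(t)$ and $T(t)$ with

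$$c(t)+T(t)\mathbb B\subset K(t)\subset c(t)+nT(t)\mathbb B,\qquad T(t)=R(t)\Lambda(t),\tag{10}$$

where $R(t)$ is orthogonal and $\Lambda(t)$ is diagonal with entries $0<\ell_1(t)\le\dots\le\ell_n(t)$. Put $c_t=c(t)$ and $\|u\|_t=\|T(t)^{\mathsf T}u\|$. For $y\in K(t)$ we have $\langle g,y-x\rangle\le t$ and $\langle\nu,y-x\rangle\le0$. Maximizing over the inner ellipsoid in (10) proves (ii).

From now on we omit the argument $t$, and a prime denotes the value at $2t$. Convexity and $f(0)=0$ give $K\subset K'\subset2K$, and $tK(1)\subset K$ for $t\le1$. By (10) and central symmetry,

$$T'\mathbb B\subset2nT\mathbb B,\qquad tT(1)\mathbb B\subset nT\mathbb B.$$

Inclusion of centered ellipsoids orders their semiaxes. Hence

$$\|T^{-1}T'\|\le2n,\qquad\ell_a'\le2n\ell_a,\qquad r_a:=t/\ell_a\le n/\ell_a(1).\tag{11}$$

Consider the normalized epigraphs

$$E(t)=\{(T^{-1}(x-c),y):x\in C,\ 0\le y\le1,\ f(x)\le ty\}\subset n\mathbb B\times[0,1],$$

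and set

$$\epsilon=\epsilon(t)=d_H(E,E')+\|R'-R\|+\sum_a|r_a'-r_a|.$$

Proposition 4 gives $\sum_j\epsilon(t_j)<\infty$. The constants in $O(\epsilon)$ below depend only on $n$.

Let $x\in K$. The point $(T^{-1}(x-c),f(x)/t)$ of $E$ is within $\epsilon$ of $E'$. So there is $\hat x\in C$ such that

$$\hat x=c'+T'T^{-1}(x-c)+T'e,\qquad\|e\|\le\epsilon,\qquad f(\hat x)\le2f(x)+2t\epsilon.\tag{12}$$

*Symmetrization.* Let $M=R^{\mathsf T}T'T^{-1}R=R^{\mathsf T}R'\Lambda'\Lambda^{-1}$. By (11), $M=\Lambda'\Lambda^{-1}+O(\epsilon)$. Let $\widehat M$ be the symmetric matrix that agrees with $M$ on and above the diagonal, and put $A=R\widehat MR^{\mathsf T}$.

The entries of $M-\widehat M$ are $O(\epsilon)$, and the entry $(a,b)$ vanishes unless $a>b$. For $a>b$ we have $\ell_b/\ell_a\le1$. Therefore

$$T^{-1}(T'T^{-1}-A)T=\Lambda^{-1}(M-\widehat M)\Lambda=O(\epsilon).$$

Since $\|T^{-1}(x-c)\|\le n$, it follows from (11) and (12) that

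$$\hat x=c'+A(x-c)+T\hat e,\qquad\|\hat e\|=O(\epsilon).\tag{13}$$

*The quadratic.* Define

$$Q_t(x)=\|x\|^2-\langle c',x\rangle-\tfrac12\langle A(x-c),x-c\rangle .$$

Its coefficients are bounded definable functions of $t$, so Proposition 4(i) gives the second assertion in (i). By (13),

$$x=\nabla Q_t(x)+(\hat x-x)-T\hat e\qquad(x\in K).$$

Moreover $\langle\nu,\hat x-x\rangle\le0$, and (12) gives $\langle g,\hat x-x\rangle\le f(\hat x)-f(x)\le f(x)+2t\epsilon$. This proves (iii), with $\eta_t$ a sufficiently large constant multiple of $\epsilon(t)$.

Finally, $B_t=2I-A=R(2I-\Lambda'\Lambda^{-1})R^{\mathsf T}+O(\epsilon)$, and

$$\Big|2-\frac{\ell_a'}{\ell_a}\Big|=|r_a'-r_a|\,\frac{\ell_a'}t\le2n\epsilon\,\frac{\ell_a}t .$$

Since $\sum_a\ell_a(R^{\mathsf T}u)_a^2\le\|u\|\,\|u\|_t$, (iv) follows after enlarging the constant. ∎

**Theorem 1.** *Assume that (1) is definable in an o-minimal structure, that $\beta_k$ is given by (4), and that $\sum\alpha_k=\infty$ and $\alpha_k=O(k^{-1/2})$. If $S$ is bounded, or more generally if $\{x^k\}$ is bounded, then $\{x^k\}$ converges to a solution. Moreover, its orthogonal projection onto the affine hull of $S$ has finite length.*

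**Proof.** By Proposition 2, $\{x^k\}$ is bounded, $\|g^k\|\le G$ for some $G\ge1$, and $\liminf f_k=0$. Take $b$ such that $\beta_k\le b(k+1)^{-1/2}$. Proposition 3 then gives $f_k\to0$.

Intersect $C$ with a closed ball centered at $0$ that contains the iterates. Then restrict the problem to the linear span of this set, replacing $g^k$ and $\nu^k$ by their projections onto that span. This changes neither $x^k$, $\beta_k$, $\varphi_k$ nor the span of $S$, and (4) will not be used again. The case $C=\{0\}$ being trivial, we may assume that Proposition 5 applies.

*Division into blocks.* The sequence

$$\theta_k=\max\Big\{(k+1)^{-1/2},\ \sup_{i\ge k}f_i\Big\}$$

is nonincreasing and tends to $0$. By Proposition 3, $\theta_k\le f_k+M(k+1)^{-1/2}$, where $M=1+2(n+1)G^2b$. Let $k_j$ be the first index with $\theta_{k_j}\le t_j$, and let $I_j=\{k:k_j\le k<k_{j+1}\}$, which may be empty. For $k\in I_j$,

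$$f_k\le t_j,\qquad f_{k+1}\le t_j,\qquad\beta_k\le bt_j,\qquad\theta_k>t_j/2 .$$

We claim that, uniformly in $j$,

$$t_j\sum_{k\in I_j}\beta_k=O(1),\qquad\sum_{k\in I_j}\beta_k^2=O(1).\tag{14}$$

At most $16M^2/t_j^2$ indices satisfy $M(k+1)^{-1/2}>t_j/4$, and they contribute at most $16M^2b$ to the first expression. The other indices of $I_j$ form an interval on which $f_k\ge t_j/4\ge G^2\beta_k$. On this interval (9) gives $t_j\beta_k/4\le\|x^k\|^2-\|x^{k+1}\|^2$, which telescopes. This proves the first bound. The second follows from $\beta_k\le bt_j$.

*The estimate on one block.* Fix $j$, write $t=t_j$, and put $\omega_k=t+\|g^k\|_t+\|\nu^k\|_t$. Proposition 5(ii) and identity (8) for $\frac12\|x-c_t\|^2$ give

$$\beta_k\omega_k\le2t\beta_k+\tfrac12\|x^k-c_t\|^2-\tfrac12\|x^{k+1}-c_t\|^2+\tfrac12G^2\beta_k^2 .$$

By (14) and compactness of $C$,

$$\sum_{k\in I_j}\beta_k\omega_k=O(1).\tag{15}$$

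For $k\in I_j$, apply Proposition 5(iii) to $g^k$ at $x^k$ and to $\nu^k$ at $x^{k+1}$. Then use (8) for $Q_t$. By Proposition 5(iv) and $\beta_k\le bt$, the last term of (8) is $O(\eta_t\beta_k\omega_k)$. Thus

$$\beta_k\varphi_k\le Q_t(x^k)-Q_t(x^{k+1})+O(\eta_t\beta_k\omega_k).$$

With (15), this yields

$$\sum_{k\in I_j}\beta_k\varphi_k\le Q_{t_j}(x^{k_j})-Q_{t_j}(x^{k_{j+1}})+O(\eta_{t_j}).$$

*Conclusion.* Sum over $j$. The quadratic terms telescope, apart from the differences $(Q_{t_{j+1}}-Q_{t_j})(x^{k_{j+1}})$. By Proposition 5(i), these differences and the numbers $\eta_{t_j}$ are summable, and the $Q_{t_j}$ are uniformly bounded on $C$. Hence $\sum_k\beta_k\varphi_k<\infty$.

Let $\Pi$ be the orthogonal projection onto the span of $S$. Since $0$ is in the relative interior of $S$, this set contains a ball of the span with center $0$ and some radius $r>0$. By (7), $\beta_k\varphi_k\ge\langle x^k-x^{k+1},s\rangle$ for every $s\in S$. Therefore

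$$r\sum_k\|\Pi x^{k+1}-\Pi x^k\|\le\sum_k\beta_k\varphi_k<\infty,$$

and $\{\Pi x^k\}$ converges. All cluster points of $\{x^k\}$ lie in $S$, because $f_k\to0$. So $x^k-\Pi x^k\to0$, and $\{x^k\}$ converges to a solution. ∎

## 4 Unbounded solution sets

When $S$ is unbounded, we must also prove that the iterates stay bounded. We first separate the directions in which $f$ grows linearly, in the spirit of the $\mathcal{VU}$-decomposition [14]. Let

$$W=\{v\in\mathbb R^n:\text{there is }c\ge0\text{ with }|\langle v,x\rangle|\le cf(x)\text{ for all }x\in C\}.$$

This is a linear subspace orthogonal to $S$. Using an orthonormal basis of $W$, we find $L>0$ such that

$$\|P_Wx\|\le Lf(x)\qquad(x\in C).\tag{16}$$

Put $D=\partial f(0)\times N_C(0)$ and $F=D\cap(W\times W)$. For positive weights $\lambda_i$ with sum 1, we have

$$(g_i,\nu_i)\in D\ \text{ for all }i,\quad\sum_i\lambda_i(g_i+\nu_i)=0\quad\Longrightarrow\quad(g_i,\nu_i)\in F\ \text{ for all }i.\tag{17}$$

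Indeed, for $x\in C$ the numbers $f(x)-\langle g_i,x\rangle$ and $-\langle\nu_i,x\rangle$ are nonnegative, and their weighted sum is $f(x)$. So each is at most $f(x)/\lambda_i$, which gives $g_i,\nu_i\in W$.

By (17) and the optimality condition at $0$, the closed set $F$ is nonempty. Let $\rho$ be the distance to $F$, and write

$$\rho_k=\rho(g^k,\nu^k),\qquad w^k=P_Wx^k,\qquad z^k=x^k-w^k.$$

**Proposition 6.** *Let $\beta_k$ be given by (3) or (4). Let $\{\theta_k\}$ be nonincreasing, with $\theta_k\ge\alpha_k(1+L\|g^k\|)$. For $s\in S$ define*

$$V_k(s)=\|z^k-s\|^2+\max\{\|w^k\|^2,\theta_k^2\}.$$

*i) $V_{k+1}(s)\le V_k(s)-2\beta_k\varphi_k(s)+7\beta_k\rho_k\theta_k$.*

*ii) If $\theta_k\to0$ and $\sum\beta_k\rho_k\theta_k<\infty$, then $\{x^k\}$ converges to a solution.*

**Proof.** i) Let $X=\|x^{k+1}-s\|^2-\|x^k-s\|^2$ and $Z=\|z^{k+1}-s\|^2-\|z^k-s\|^2$. By (8),

$$X\le-2\beta_k\varphi_k(s)-\beta_k(2f_k-\alpha_k\|g^k\|).\tag{18}$$

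Let $(d,e)$ be a point of $F$ nearest to $(g^k,\nu^k)$. Since $d,e\in W$, we have

$$\langle d,w^k\rangle=\langle d,x^k\rangle\le f_k,\qquad\langle e,w^{k+1}\rangle=\langle e,x^{k+1}\rangle\le0,\qquad\|P_{W^\perp}g^k\|^2\le\rho_k\|g^k\|.$$

Consequently,

$$\langle g^k,z^k-s\rangle+\langle\nu^k,z^{k+1}-s\rangle\ge\varphi_k(s)-\rho_k(\|w^k\|+\|w^{k+1}\|).$$

Identity (8) for $\frac12\|P_{W^\perp}x-s\|^2$ now gives

$$Z\le-2\beta_k\varphi_k(s)+\beta_k\rho_k(2\|w^k\|+2\|w^{k+1}\|+\alpha_k).\tag{19}$$

The numbers $\|w^k\|$ and $\|w^{k+1}\|$ differ by at most $\alpha_k\le\theta_k$. If one of them exceeds $\theta_k$, then (16) gives $f_k\ge\alpha_k\|g^k\|$, so $X\le-2\beta_k\varphi_k(s)$ by (18). If one of them is at most $\theta_k$, then $Z\le-2\beta_k\varphi_k(s)+7\beta_k\rho_k\theta_k$ by (19).

Since $\theta_{k+1}\le\theta_k$, there is $\tau\in[0,1]$ such that

$$V_{k+1}(s)-V_k(s)\le Z+\tau(\|w^{k+1}\|^2-\|w^k\|^2)=\tau X+(1-\tau)Z.$$

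We can take $\tau=0$ when both numbers are at most $\theta_k$, and $\tau=1$ when both exceed it. In the remaining case both of the preceding bounds hold. This proves (i).

ii) By (i), $\{V_k(s)\}$ converges for each $s\in S$. It differs from $\|x^k-s\|^2$ by at most $\theta_k^2$, so $\{\|x^k-s\|\}$ converges too. In particular $\{x^k\}$ is bounded, and by Proposition 2(i) it has a cluster point in $S$. Take $s$ to be that point. ∎

To estimate $\rho_k$ we use the function

$$\Phi(g,\nu)=\sup_{x\in U}\{\langle g,x\rangle-f(x)\}+\sup_{x\in C}\langle\nu,x\rangle\in[0,\infty].$$

It is lower semicontinuous, its zero set is $D$, and $\Phi(g^k,\nu^k)=\varphi_k$. The next result is an inequality of Łojasiewicz type for averages.

**Proposition 7.** *If (1) is definable in a polynomially bounded structure, there is $q\ge1$ such that the following holds for all sufficiently large $t$. For any finite family $u_i=(g_i,\nu_i)$ with $\|u_i\|\le t$, and any positive weights $\lambda_i$ with sum 1,*

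$$\Psi:=\sum_i\lambda_i\Phi(u_i)+\Big\|\sum_i\lambda_i(g_i+\nu_i)\Big\|<t^{-q}\quad\Longrightarrow\quad\sum_i\lambda_i\rho(u_i)<t^{-1}.$$

**Proof.** Apply Carathéodory's theorem to the points $(u_i,\Phi(u_i),\rho(u_i))\in\mathbb R^{2n+2}$. It shows that it suffices to consider families of $2n+3$ points with nonnegative weights, under the convention $0\cdot\infty=0$.

Those families with $\|u_i\|\le t$ and $\sum\lambda_i\rho(u_i)\ge1/t$ form a compact set. On this set $\Psi$ is lower semicontinuous, and it is positive by (17). Its infimum $\psi(t)\in(0,\infty]$ is definable in $t$. Polynomial boundedness of $1/\min\{1,\psi(t)\}$ gives $\psi(t)\ge t^{-q}$ for some $q\ge1$ and all large $t$. ∎

**Theorem 2.** *Assume that (1) has solutions and is definable in a polynomially bounded o-minimal structure. Then there is $\gamma\in(0,1/2)$, depending only on the problem, with the following property. If $\beta_k$ is given by (4), $\sum\alpha_k=\infty$ and $\alpha_k=O(k^{-\gamma})$, then $\{x^k\}$ converges to a solution.*

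**Proof.** The supremum of $\|g\|$ over $g\in\partial f(x)$, $x\in C$, $\|x\|\le R$ is a finite definable function of $R$. So it is $O(R^m)$ for some $m\ge1$. With $q$ from Proposition 7, set

$$\kappa=\frac1{8q},\qquad\epsilon=\frac\kappa{m+3},\qquad\gamma=\frac12-\epsilon .$$

Summing (18) with $s=0$, we get

$$\|x^k\|^2+2\sum_{i<k}\beta_i\varphi_i\le\|x^0\|^2+\sum_{i<k}\alpha_i^2=O(k^{2\epsilon}).\tag{20}$$

Hence $\|g^k\|$, $\|\nu^k\|$ and $\rho_k$ are $O(k^{m\epsilon})$. In Proposition 6 we may therefore take $\theta_k=M(k+1)^{-1/2+(m+1)\epsilon}$ with $M$ large. This sequence decreases to $0$.

Let $N$ be large, $I=\{N,\dots,2N-1\}$, and $\tau=\sum_I\beta_k=O(N^{1/2+\epsilon})$. We claim that

$$\sum_{k\in I}\beta_k\rho_k=O(N^{1/2+\epsilon-\kappa}).\tag{21}$$

If $\tau<N^{1/4}$, this follows from $m\epsilon<\kappa\le1/8$. Otherwise, consider the points $(g^k,\nu^k)$, $k\in I$, with weights $\beta_k/\tau$. Their norms are at most $N^\kappa$. Since $\sum_I\beta_k(g^k+\nu^k)=x^N-x^{2N}$, (20) gives $\Psi=O(N^{2\epsilon-1/4})$, which is less than $N^{-1/8}$ for large $N$. Proposition 7 with $t=N^\kappa$ gives $\sum_I\beta_k\rho_k\le\tau N^{-\kappa}$, proving (21).

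Thus $\sum_I\beta_k\rho_k\theta_k=O(N^{(m+2)\epsilon-\kappa})=O(N^{-\epsilon})$. Sum over $N=2^j$ and apply Proposition 6(ii). ∎

For polyhedral problems, such as Lagrangian duals of integer programs with finite feasible sets, no decay rate is needed.

**Theorem 3.** *Assume that $f$ is a maximum of finitely many affine functions on $\mathbb R^n$, that $C$ is a polyhedron, and that (1) has solutions. Under (5), with either rule, $\{x^k\}$ converges to a solution.*

**Proof.** We use Hoffman's error bound in the following form: if a polyhedral convex function $h$ with values in $[0,\infty]$ has a zero, then $\operatorname{dist}(\cdot,h^{-1}(0))\le ch$ for some $c$.

Applied to $f$ restricted to $C$, it gives $W=S^\perp$. Since $0$ is in the relative interior of $S$, both $\partial f(0)$ and $N_C(0)$ are orthogonal to $S$. So $F=D$. The function $\Phi$ is also polyhedral, and the bound gives $\rho_k\le c\varphi_k$.

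The subgradients are bounded by some $G$. Take $\theta_k=(1+LG)\sup_{i\ge k}\alpha_i$, which tends to $0$. For large $k$, Proposition 6(i) gives $V_{k+1}(0)\le V_k(0)-\beta_k\varphi_k$. Hence $\sum\beta_k\rho_k<\infty$, and Proposition 6(ii) applies. ∎

## 5 Sharpness of the conditions on the stepsizes

In the examples below, oscillation across the solution set produces a slow motion along it. Such a drift is known for normalized gradient descent near a manifold of minimizers [3]. We make it rotate while keeping the problem convex and definable.

Let $\Gamma:[0,\bar u]\to\mathbb R$ be continuously differentiable and strictly convex, with $\Gamma(0)=0$ and $\Gamma'(0)\ge0$. Put

$$\Gamma^\#(u)=u\Gamma'(u)-\Gamma(u),\qquad m(u)=\Gamma^\#(u)/\Gamma'(u),$$

so that $0<m(u)<u$ for $u>0$. Assume that

$$m(u)\sim\kappa u^p(\log(1/u))^{-r}\quad\text{as }u\to0,\tag{22}$$

where $\kappa>0$, $r\ge0$, and $p\ge1$ is rational.

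**Proposition 8.** *Suppose that $\alpha_k\to0$, $\alpha_{k+1}/\alpha_k\to1$, and $\sum\alpha_km(\alpha_k)=\infty$, the sum being taken over large $k$. Then there are a Lipschitz convex function $f$ on $\mathbb R^5$, a polytope $C$, and $x^0\in C$ such that the sequence generated by (2)–(3) is infinite and does not converge. At each iterate $f$ is differentiable and $\|\nabla f(x^k)\|\ge\Gamma'(0)$. The function $f$ is definable in every structure in which $\Gamma$ is.*

**Proof.** *The problem.* Let $\Delta\subset\mathbb R^2$ be an equilateral triangle centered at $0$, with vertices $P_i$ of norm 3. Indices of vertices, and of the objects attached to them, are taken modulo 3. Let $J$ be the rotation by $\pi/4$, and put

$$Y(z)=\frac{Jz}{\max\{\|z\|,1/4\}},\qquad\lambda_i(z)=\frac13+\frac2{27}\langle P_i,Y(z)\rangle,\qquad h_i(z)=28-\|z-P_i\|^2 .$$

These functions are Lipschitz on $\Delta$, where they satisfy

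$$1\le h_i\le28,\qquad\tfrac19\le\lambda_i\le\tfrac59,\qquad\sum_i\lambda_i=1,\qquad\sum_i\lambda_iP_i=Y.$$

For a small $\eta>0$, let $a_i=\eta h_i\lambda_i^{1/p}$. Take $C=[0,1]^3\times\Delta$. For $(w,z)\in\mathbb R^3\times\mathbb R^2$ define

$$f(w,z)=\max_{i,\ u\in[0,\bar u],\ y\in\Delta}\Big\{\Gamma'(u)\big(w_i-a_{i+1}(y)w_{i+1}\big)-\Gamma^\#(u)\big(h_i(z)+\|z-y\|^2\big)\Big\}.$$

The expression in braces is affine in $(w,z)$, with coefficients continuous on a compact set of parameters. So $f$ is convex, Lipschitz, and definable as asserted.

Let $e_i$ be the coordinate vectors of $\mathbb R^3$. Consider a point $(vh_j(z)e_j,z)$ with $0<v\le\bar u$ and $z\in\Delta$. There the terms with $i\ne j$ are nonpositive, and the terms with $i=j$ equal

$$h_j(z)\big[\Gamma(u)+\Gamma'(u)(v-u)\big]-\Gamma^\#(u)\|z-y\|^2 .$$

By strict convexity, the maximum is $h_j(z)\Gamma(v)>0$, and it is attained only at $(i,u,y)=(j,v,z)$. Hence $f$ is differentiable at this point, with gradient

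$$\Gamma'(v)\,\big(e_j-a_{j+1}(z)e_{j+1},\ 2m(v)(z-P_j)\big).\tag{23}$$

*The iterates.* Put $\alpha_{-1}=\alpha_0$. Take $\|z^0\|=1/2$ and $u_0=\eta\alpha_0\lambda_0(z^0)^{1/p}$. We show by induction that, for small $\eta$, the iterates have the form

$$x^k=(u_kh_k(z^k)e_k,\ z^k),\qquad0<u_k\le28\eta\alpha_{k-1},$$

where the case $k=0$ defines $x^0$.

Let $n_k\ge1$ be the norm of the vector in parentheses in (23) at $x^k$. Both $\alpha_k$ and $\alpha_{k-1}/\alpha_k$ are bounded. So for small $\eta$, independently of $k$, we have $u_k\le\bar u$, $n_k\le2$ and $u_kh_k(z^k)\le\alpha_k/2$. The step makes the positive coordinate of $w$ nonpositive, and the projection resets it to zero. For small $\eta$ the other coordinates remain feasible. We obtain

$$z^{k+1}=z^k+\mu_k(P_k-z^k),\qquad\mu_k=\frac{2\alpha_km(u_k)}{n_k},\qquad u_{k+1}=\frac{\alpha_ka_{k+1}(z^k)}{n_kh_{k+1}(z^{k+1})}.\tag{24}$$

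This completes the induction.

In what follows, $o(1)$ refers to $\eta\to0$ and is uniform in $k$. We have $n_k=1+o(1)$ and $z^{k+1}-z^k=o(1)$, so

$$u_k=\eta\alpha_{k-1}\lambda_k(z^k)^{1/p}(1+o(1)).$$

Let $c_k=2\alpha_km(\eta\alpha_k)$. By (22), for $l=0,1,2$,

$$\mu_{k+l}=c_k\,\lambda_{k+l}(z^k)\,\frac{\alpha_{k+l}}{\alpha_k}\Big(\frac{\alpha_{k+l-1}}{\alpha_k}\Big)^p(1+o(1)).$$

Choose $K$, independent of $\eta$, such that the product of the two stepsize factors is within $10^{-3}$ of 1 for $k\ge K$. Then take $\eta$ small. Adding three consecutive steps in (24) gives

$$z^{k+3}=z^k+c_k\big(Y(z^k)-z^k+\xi^k\big),\qquad\|\xi^k\|\le\tfrac1{10}\qquad(k\ge K).\tag{25}$$

We may also assume that $\|z^K\|\ge1/4$ and that $\|z^{k+3}-z^k\|\le1/4$ for all $k$. By (22), $c_k\sim2\eta^p\alpha_km(\alpha_k)$ and $c_{k+1}/c_k\to1$ as $k\to\infty$. Hence $\sum_jc_{K+3j}=\infty$.

*Nonconvergence.* If $1/4\le\|z^k\|\le1/2$, the radial component of the vector multiplying $c_k$ in (25) is at least $1/\sqrt2-1/2-1/10>0$. It follows that $\|z^{K+3j}\|\ge1/4$ for all $j$.

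Suppose that $z^k\to\bar z$. Then $\|\bar z\|\ge1/4$, and the unit vector $v=J^2\bar z/\|\bar z\|$ satisfies $\langle v,Y(\bar z)-\bar z\rangle=1/\sqrt2$. By (25), $\langle v,z^{k+3}-z^k\rangle\ge c_k/2$ for large $k$. This contradicts $\sum_jc_{K+3j}=\infty$. ∎

**Theorem 4.** *In each of the following cases there are a Lipschitz convex function $f$ on $\mathbb R^5$, a polytope $C$ and a starting point such that $f$ is differentiable at every iterate and $\{x^k\}$ does not converge.*

*i) $\alpha_k=(k+1)^{-\gamma}$ for any given $\gamma\in(0,1/2)$, either rule is used, and $f$ is semialgebraic.*

*ii) $\alpha_k=(k+1)^{-1/2}(\log(k+2))^\delta$ for any given $\delta>0$, either rule is used, and $f$ is definable in $\mathbb R_{\exp}$.*

*iii) $\alpha_k=(k+1)^{-1/2}$, rule (3) is used, and $f$ is semialgebraic.*

**Proof.** Apply Proposition 8 with $\bar u=1/2$. When $\Gamma'(0)=1$, rules (3) and (4) coincide along the sequence.

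i) Take $\Gamma(u)=u+u^p$, with $p>1$ rational and $\gamma(1+p)\le1$. Then $m(u)\sim(p-1)u^p$.

ii) Take $\Gamma(u)=u+u(\log(1/u))^{-2\delta}$. Then $m(u)\sim2\delta u(\log(1/u))^{-1-2\delta}$, so $\alpha_km(\alpha_k)$ has order $1/(k\log k)$.

iii) Take $\Gamma(u)=u^2$. Then $m(u)=u/2$. ∎

Given a rule and a class of convex problems, call a positive sequence $\{\alpha_k\}$ *admissible* if the method converges to a solution for every solvable problem in the class, every starting point and every choice of subgradients.

**Corollary 1.**

*i) For polyhedral problems and either rule, $\{\alpha_k\}$ is admissible if and only if (5) holds.*

*ii) For semialgebraic problems and rule (4), a nonincreasing sequence $\{\alpha_k\}$ is admissible if and only if $\sum\alpha_k=\infty$ and $\sum\alpha_k^q<\infty$ for every $q>2$.*

*iii) For semialgebraic problems and rule (3), $\{\alpha_k\}$ is admissible if and only if (5) and (6) hold.*

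**Proof.** Sufficiency in (i) is Theorem 3. In (ii), monotonicity gives $\alpha_k=O(k^{-1/q})$ for every $q>2$, so Theorem 2 applies. In (iii) it is classical: by (9), $\{\|x^k-s\|\}$ converges for each $s\in S$, and Proposition 2(i) provides a cluster point in $S$.

For necessity, first take $f(x)=|x|$ on $\mathbb R$. For all but countably many starting points the iterates avoid $0$, so the steps have length $\alpha_k$. Convergence then requires $\alpha_k\to0$, and reaching $0$ from distant points requires $\sum\alpha_k=\infty$. Thus (5) is necessary in every case.

Next, in the $(w,z)$-plane let $U=\{z>0\}$ and $C=\{z\ge1\}$, and consider the convex functions

$$F_1(w,z)=\frac{w^2}z,\qquad F_2(w,z)=|w|+\frac{|w|^p}{z^{p-1}}\quad(p>1\text{ rational}).$$

Both are minimized where $w=0$. Where $w\ne0$, a step increases $z$, so the projection is inactive. There we also have $\|\nabla F_2\|\ge1$, so the two rules coincide for $F_2$.

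For either function, the unit gradient $d$ is smooth and homogeneous of degree 0 on $U\cap\{w\ne0\}$. Hence $\det(I-\alpha Dd)=1-\alpha\operatorname{tr}Dd$, and this vanishes at most once on each ray. So preimages of null sets under $x\mapsto x-\alpha d(x)$ are null. For almost every starting point, therefore, $w^k\ne0$ for all $k$. Fix such a point.

The gradient of $F_1$ is orthogonal to that of $H(w,z)=w^2+2z^2$. Under (3) this gives $H(x^{k+1})\ge H(x^k)+\alpha_k^2$. So the sequence is unbounded if (6) fails, which proves (iii).

For (ii), suppose that $\sum\alpha_k^q=\infty$ for some $q>2$, and use $F_2$ with $1+p\le q$. If the sequence were bounded, there would be $c>0$ such that

$$|w^k|+|w^{k+1}|\ge c\alpha_k,\qquad z^{k+1}-z^k\ge c\alpha_k|w^k|^p .$$

Since $\{\alpha_k\}$ is nonincreasing, we would get $z^{k+2}-z^k\ge c(c/2)^p\alpha_{k+1}^{1+p}$. The right-hand side is not summable, a contradiction. ∎

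## 6 Final remarks

1. The proofs of Theorems 1–3 allow $\alpha_k$ to depend on the iterates. If the subgradients of $f$ are bounded on $C$, these theorems therefore cover the plain stepsizes $\beta_k=c/\sqrt{k+1}$: take $\alpha_k=\beta_k\max\{1,\|g^k\|\}$.

2. Rules (3) and (4) have the same convergence guarantee under (5)–(6). By Corollary 1, they differ once (6) is dropped. The conditions (5)–(6) attached to the normalized rule in option (iii) of [10] cannot be weakened, while those of the truncated rule can be weakened on semialgebraic problems.

3. We make no claim about stepsizes of order $k^{-1/2}$ for convex problems that are not definable. We also do not know whether the boundedness assumption in Theorem 1 can be removed in structures that are not polynomially bounded.
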